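# Unlabelled References Replace Label Feedback in In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the geometry of a regression task is unknown, the labels can be used both to fit the task and to choose the geometry. We determine how much the second use can be worth. The setting is Gaussian regression with a coefficient prior that transforms with the input coordinates, many labels and an arbitrary prior on the covariance. The cost of forgoing label feedback is the excess risk, over the Bayes predictor, of the best predictor that is linear in the labels. We prove that this cost, summed over all numbers of unlabelled references, is bounded independently of the dimension, the number of labels and the prior. The only condition is that the noise level is bounded below or the labels number at most a fixed fraction, less than one, of the dimension. Consequently every predictor is matched, to within $O(1/k)$ at every covariance simultaneously, by a label-linear predictor with $k$ more unlabelled inputs. If the competitor also sees $T$ fully labelled tasks, the bound is multiplied by $T+1$, and this order is optimal up to as many tasks as dimensions. A random-coding construction shows that the cost at a single reference count can stay bounded away from zero in arbitrarily high dimension.

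**Keywords:** Bayesian prediction, unknown geometry, label feedback, unlabelled data, kernel regression, information inequalities

**MSC 2020:** 62C10; 62J05; 62B10.

## 1 Introduction

A two-stage learner first builds a kernel from unlabelled inputs and then runs kernel regression on the labelled context. Its prediction is linear in the labels. A Bayesian learner also lets the labels revise the kernel. How much does the two-stage learner lose?

Li and Li (2026) posed this question in a Gaussian model whose inputs have covariance $\Sigma$ and whose coefficients have covariance $\Sigma^{-1}/d$. They considered one noiseless label and a Haar-rotated covariance with two known eigenvalues. They proved that the loss $N_m$ with $m$ references is positive, is not monotone in $m$ at weak contrast, and is of fourth order in the contrast at fixed dimension. With one label, however, no predictor improves on zero by more than $1/d$. The question matters most when the number of labels is comparable to $d$. Geometry then affects the risk at constant order, and the labels can carry order $d$ nats about it. We answer the question in that setting, for every prior.

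**A summable feedback cost.** We prove that $\sum_{m\ge0}N_m\le C$ uniformly in the dimension, the number of labels and the prior (Theorem 3). The prior may be sparse, graphical, discrete or arbitrarily ill-conditioned. Label feedback is therefore worth more than $\varepsilon$ at no more than $C/\varepsilon$ reference counts, although learning the geometry may require order $d$ references.

**A comparison with every predictor.** The result has a form with no prior on $\Sigma$. Given any predictor, a single label-linear predictor with $k$ additional references has risk at most $C/(k+1)$ higher at every covariance (Theorem 5).

**When feedback helps.** The exceptional counts exist. For each $m\le d$, some prior has $N_m\ge c$. With $T\le d$ further labelled tasks, the largest possible total cost has order exactly $T+1$ (Theorem 8).

**Position within statistical methodology.** The closest work is Li and Li (2026). The same coefficient prior appears in the analysis of transformers by Ahn et al. (2023). Oravkin and Rebeschini (2021) optimize within response-linear interpolators, and Pleiss and Cunningham (2021) describe how labels adapt the kernel in mixtures of Gaussian processes. Akyol et al. (2012) study exact linearity of Bayes rules. Juditsky and Nemirovski (2018) compare linear and nonlinear rules in worst-case risk, whereas our comparison holds at each covariance. Information bounds on excess Bayes risk (Xu and Raginsky 2022) compare with an oracle, and that gap can stay of constant order until $m$ is comparable to $d$.

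Our proof uses the telescoping principle behind pinning and stochastic localization (Montanari 2008; Eldan 2020; El Alaoui and Montanari 2022), together with the I-MMSE formula of Guo et al. (2005). The main difficulty is that labels are generated from $\Sigma^{-1}$ and references from $\Sigma$, so the two are different experiments. We connect them by perturbing a fresh input along the span of the earlier ones. The lower bound uses threshold decoding (Shannon 1957) and the truncation argument of channel resolvability (Han and Verdú 1993).

Sections 2–4 give the model and results, and Sections 5–6 discuss their meaning and scope. The appendices contain the proofs.

## 2 Problem setup

Fix integers $d,n\ge1$ and $m,T\ge0$, and a known $\sigma\ge0$. Let $\Sigma$ have any prior $\pi$ on positive definite $d\times d$ matrices. Given $\Sigma$, draw independently

$$x_1,x_2,\ldots\sim N(0,\Sigma),\qquad w,w_1,w_2,\ldots\sim N(0,\Sigma^{-1}/d).$$

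The labels are $y_i=x_i^Tw+\sigma\varepsilon_i$ for $i\le n$, with independent standard Gaussian noise. The target is $Y_*=x_{n+1}^Tw$, and the next $m$ inputs are references. Put $p=n+1+m$, and let $X_p$ have rows $x_1^T,\ldots,x_p^T$.

A general predictor is a measurable function of

$$O=(X_p,\ y,\ X_pw_1,\ldots,X_pw_T).$$

The basic case is $T=0$. When $T>0$, the predictor also sees the exact responses of $T$ other tasks at every input. A *label-linear* predictor has the form $\beta(X_p)^Ty$. Its coefficients use no labels from any task.

Write $R_\Sigma(f)=\mathbb E[(f-Y_*)^2\mid\Sigma]$ and $R(f)=\mathbb E R_\Sigma(f)$. Let $R_m^*$ and $R_m^{\rm lin}$ be the minima of $R$ over the two classes. The *feedback cost* is

$$N_m=R_m^{\rm lin}-R_m^*.$$

For $n=1$, $\sigma=T=0$ and the Haar prior, this is the quantity studied by Li and Li. Throughout, we fix $\delta\in(0,1)$ and assume

$$\sigma\ge\delta\quad\text{or}\quad n\le(1-\delta)d. \tag{H}$$

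Their model satisfies (H) with $\delta=1/2$.

We use the coupling $L=\Sigma^{1/2}$, $x_i=L\xi_i$, $w_j=L^{-1}\eta_j/\sqrt d$, where the $\xi_i,\eta_j$ are standard Gaussian and independent of $\Sigma$. Let $\Xi_p$ have rows $\xi_i^T$. The *true kernel* is

$$K=X_p\Sigma^{-1}X_p^T/d=\Xi_p\Xi_p^T/d.$$

Write $K_n$ for its leading $n\times n$ block and $K_{n*}$ for the first $n$ entries of column $n+1$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm.

**Proposition 1 (Oracle and label-linear rules)** *Put $g_\Sigma=K_{n*}^T(K_n+\sigma^2I)^{-1}y$. Every predictor satisfies $R(f)=R(g_\Sigma)+\mathbb E(f-g_\Sigma)^2$. The best label-linear predictor is*

$$f_{\rm lin}=\bar K_{n*}^T(\bar K_n+\sigma^2I)^{-1}y,\qquad \bar K=\mathbb E[K\mid X_p].$$

*Proof* Given $(\Sigma,X_p)$, the vector $X_pw$ is $N(0,K)$ and independent of the other tasks. Hence $g_\Sigma=\mathbb E[Y_*\mid O,\Sigma]$, which gives the first claim. Let $\mathcal H$ be generated by $X_p$ and any responses of the other tasks. For $\mathcal H$-measurable $\beta$, put $b=(-\beta,1,0,\ldots,0)$. Then

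$$\mathbb E(\beta^Ty-Y_*)^2=\mathbb E\,b^T\{\mathbb E[K\mid\mathcal H]+\sigma^2I\}b-\sigma^2. \tag{1}$$

Minimize the quadratic form. Its labelled block is invertible by (H). $\square$

We denote the minimum of (1) by $\rho(\mathcal H)$.

### 2.1 Why the coefficient prior matters

**Remark 2 (Geometry that the inputs do not carry)** Take $\Sigma=I$, $\sigma=0$ and $n=2<d$, but let $w$ be a standard Gaussian multiple of a uniformly chosen coordinate vector. This prior is also a Gaussian mixture. Two labels identify $w$ almost surely, whereas the best label-linear risk is $1-2/d$ for every $m$. Summability therefore depends on the link between input and coefficient geometry.

## 3 Finite-sample feedback limits

Put

$$B_M=(T+1)\,\frac{\min(n,d)}{d+n+M}\le T+1.$$

**Theorem 3 (Summability for every prior)** *There is a constant $C_\delta$, depending only on $\delta$, such that for all $d,n,\sigma$ satisfying (H), every prior $\pi$ and all $T,M\ge0$,*

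$$\sum_{m\ge M}N_m\le C_\delta B_M.$$

**Corollary 4 (Exceptional counts)** *For every $\varepsilon>0$, at most $C_\delta(T+1)/\varepsilon$ values of $m$ have $N_m>\varepsilon$. For all $m,k\ge0$,*

$$R^{\rm lin}_{m+k}-\frac{C_\delta B_m}{k+1}\le R_m^*\le R_m^{\rm lin}.$$

*Proof* The count follows from the sum. Some $j\in[m,m+k]$ has $N_j\le C_\delta B_m/(k+1)$, and both optimized risks are nonincreasing in the number of references. $\square$

Compare this with the geometry information cost $V_m=R_m^*-R(g_\Sigma)$. In the Haar model with fixed contrast and fixed rank fraction, Theorem 5 of Li and Li (2026) gives $V_M\asymp1/(d+M)$. There $\sum_mV_m$ diverges, while our theorem gives $\sum_{m\ge M}N_m\le CV_M$, uniformly in $d$.

### 3.1 A comparison without a prior on geometry

**Theorem 5 (Simultaneous comparison)** *Assume (H). For every predictor $f$ using $m$ references and $T$ other tasks, and every $k\ge0$, there is a label-linear predictor $f'$ using $m+k$ references such that*

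$$R_\Sigma(f')\le R_\Sigma(f)+\frac{C_\delta B_m}{k+1}\qquad\text{for every }\Sigma\succ0.$$

The predictor $f'$ does not depend on $\Sigma$. It inherits, up to the stated error, whatever adaptation $f$ achieves to special covariance structures.

### 3.2 Stability of the posterior kernel

The central step shows that labelled tasks seldom move the posterior mean kernel. For $t\ge1$, put $W=(w_1,\ldots,w_t)$ and $U_p=X_pW$. Let $\mathcal F_p$ be generated by $X_p$, and $\mathcal G_p$ by $(X_p,U_p)$. Define

$$\Delta_p=\mathbb E[K\mid\mathcal G_p]-\mathbb E[K\mid\mathcal F_p].$$

**Theorem 6 (Kernel stability)** *There is an absolute constant $C$ such that, for every finitely supported prior and all $d,t,M\ge1$,*

$$\sum_{p>M}\frac{\mathbb E|\Delta_p|^2}{p^2}\le\frac{Ct}{d+M}.$$

**Proposition 7 (Risk transfer)** *Under (H), with $p=n+1+m$,*

$$\rho(\mathcal F_p)-\rho(\mathcal G_p)\le C_\delta\min(n,d)\frac{\mathbb E|\Delta_p|^2}{p^2}+C_\delta e^{-c_\delta(p+d)}.$$

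Appendices B and C prove these two statements. A Hermite calculation in Appendix A gives $\rho(\mathcal G_p)\le R_m^*$ when $t=T+3$. Together they prove Theorem 3 for finitely supported priors. Appendix D removes this restriction and proves Theorem 5.

## 4 Sharpness

**Theorem 8 (Feedback can have constant value)** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $n=\lfloor d/2\rfloor$ and $\sigma=0$.*

*(a) If $T=0$, then for each $m\le d$ some finitely supported prior has $N_m\ge c$.*

*(b) If $1\le T\le d$ and $\Sigma^{-1}\sim{\rm Wishart}_d(2d,I)$, then $N_m\ge cT/d$ for every $m\le d$.*

*Consequently $\sup_\pi\sum_{m\ge0}N_m\asymp T+1$ for $0\le T\le d$.*

In (a), the prior is uniform on a random list of covariances. The length of the list is chosen so that, with probability bounded away from zero, the inputs fall just short of identifying the true entry and the labels complete the identification. Theorem 3 shows that, for any one prior, such an advantage occurs at only boundedly many reference counts. Part (a) also shows that a vanishing error in Theorem 5 is impossible without additional references. The proof is in Appendix E.

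## 5 Connection to in-context learning

A trained transformer is one predictor $f$, and it may depend on the context labels in a highly nonlinear way. Theorem 5 bounds the statistical benefit of that nonlinearity in this model. Up to an error $\varepsilon$, it can be replaced by $O(1/\varepsilon)$ unlabelled inputs, whatever the dimension.

The kernel in Proposition 1 can itself be described without labels. Suppose $\pi$ has compact support, and let $\varrho$ be the marginal density of $X_p$. Differentiation under the integral gives

$$\bar K=-\frac1d\,X_p\{\nabla\log\varrho(X_p)\}^T.$$

The score $\nabla\log\varrho$ is the population target of score matching (Hyvärinen 2005). An exact generative model of unlabelled contexts, followed by kernel regression, is therefore $\varepsilon$-optimal at all but $O(1/\varepsilon)$ reference counts. Corollary 4 also covers shared geometry across tasks: the benefit of $o(d)$ fully labelled tasks is recovered, up to $o(1)$, by $o(d)$ unlabelled inputs.

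## 6 Discussion and limitations

**Two costs on different scales.** Missing geometry can be expensive over a range of order $d$ reference counts. Choosing the geometry without labels is expensive at only boundedly many. Two-stage prediction can thus be nearly optimal long before the covariance can be estimated consistently.

**Scope of the conclusions.** The proofs use Gaussian inputs and the coordinated coefficient prior. Condition (H) leaves out vanishing noise when $n$ is close to or above $d$. Sharpness is proved at $n=\lfloor d/2\rfloor$ and $\sigma=0$. We do not claim that the rate $1/k$, or the decay of $B_M$ for small $n$ or large $M$, is optimal. The results concern statistical risk and give no efficient algorithm for an arbitrary prior.

## Appendix A Gaussian preliminaries

Constants $c,C$ are absolute, except in Appendices C and D, where they may depend on $\delta$. The symbol $\epsilon_p$ denotes a quantity of the form $Ce^{-c(p+d)}$.

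### A.1 Standard facts

**Singular values.** For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the events $s_{\max}>\sqrt b+\sqrt a+u$ and $s_{\min}<\sqrt b-\sqrt a-u$ has probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Hence each moment of $h=\|\Xi_p\|^2/(p+d)$ is bounded by an absolute constant. For every $\sigma$-field $\mathcal H$,

$$\Pr\{\mathbb E[h\mid\mathcal H]>9\}\le\mathbb E(h-8)_+\le\epsilon_p. \tag{A1}$$

By Cauchy–Schwarz, a fixed polynomial in $p$ and conditional expectations of $h$ has integral at most $\epsilon_p$ over an event of probability $\epsilon_p$.

**Wishart matrices.** Let $S\sim{\rm Wishart}_a(b,I)$ with $a\le b$. Its determinant is a product of independent $\chi^2_{b-j}$ variables, $0\le j<a$ (Muirhead 1982). Since $\log k-2/k\le\mathbb E\log\chi_k^2\le\log k$,

$$\frac{a(a-1)}{4b}\le\psi(a,b):=-\tfrac12\mathbb E\log\det(S/b)\le\frac{2a^2}{b}. \tag{A2}$$

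For the upper bound, both $\sum_{j<a}\log\frac b{b-j}$ and $\sum_{j<a}\frac1{b-j}$ are at most $a^2/b$. If $b\ge2a$, then ${\rm Var}(\log\det S)\le C$. For $b>a+3$ (von Rosen 1988),

$$\mathbb ES^{-1}=\frac{I}{b-a-1},\qquad \mathbb ES^{-2}=\frac{(b-1)I}{(b-a)(b-a-1)(b-a-3)}.$$

Thus

$$\mathbb E|bS^{-1}-I|^2\le Ca^2/b\qquad(b\ge9a). \tag{A3}$$

**I-MMSE.** Let $\mathbb E|\alpha|^2<\infty$ and $Y_s=\alpha+\sqrt s\,g$, with $g$ independent standard Gaussian. The derivative of $I(\alpha;Y_s)$ with respect to $1/s$ is $\frac12\mathbb E|\alpha-\mathbb E[\alpha\mid Y_s]|^2$ (Guo et al. 2005).

### A.2 Linearization with independent copies

The next lemma is a tool for which no novelty is claimed. It is a short consequence of Mehler's formula, in the spirit of Gaussian covariance representations (Nourdin and Peccati 2012).

**Lemma 9** *Given a random element $\theta$, let $z,z_1,z_2,z_3$ be independent $N(0,C_\theta)$, where $C_\theta$ may be singular. Let $\omega$ be a function of $\theta$, and suppose $\mathbb E|A_\theta z|^2<\infty$. Then*

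$$\inf_B\mathbb E|B(\omega,z_1,z_2,z_3)z-A_\theta z|^2\le\inf_f\mathbb E|f(\omega,z)-A_\theta z|^2,$$

*where $B$ ranges over bounded measurable matrix functions.*

*Proof* Finite sums of terms $\mathbf 1_E(\omega)\phi(z)$, with $\phi$ smooth and compactly supported, are dense in $L^2$. We may therefore take $f$ of this form. For $u$ uniform on the unit sphere of $\mathbb R^3$, set

$$B=\mathbb E_u\nabla_zf(\omega,u_1z_1+u_2z_2+u_3z_3).$$

Condition on $\theta$ and write $z=C_\theta^{1/2}\zeta$, $z_i=C_\theta^{1/2}\zeta_i$ and $\zeta_u=\sum u_i\zeta_i$. Let $\varphi(\zeta)=f(\omega,z)-A_\theta z$ have Hermite components $\varphi_j$. The error of $Bz$ is $\{\mathbb E_u\nabla\varphi(\zeta_u)\}\zeta$.

For an independent copy $u'$, the standard Gaussian vectors $\zeta_u,\zeta_{u'}$ have correlation $u^Tu'$, which is uniform on $[-1,1]$. The gradient $\nabla\varphi_j$ has Hermite degree $j-1$ and mean square $j\,\mathbb E|\varphi_j|^2$. The conditional mean squared error is therefore

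$$\sum_{j\ge1}j\,\mathbb E(u^Tu')^{j-1}\,\mathbb E|\varphi_j|^2=\sum_{j\text{ odd}}\mathbb E|\varphi_j|^2\le\mathbb E|\varphi|^2.$$

Average over $\theta$. $\square$

If the copies are built using independent artificial noise, we average $B$ over that noise. By Jensen's inequality this does not increase the error.

## Appendix B Proof of kernel stability

The prior is finitely supported throughout this appendix.

### B.1 A perturbed fresh input

Fix $p\ge1$ and put $H=\Xi_p^T/\sqrt{p+d}$, so that $\|H\|^2=h$. Take standard Gaussian vectors $\nu\in\mathbb R^d$ and $g\in\mathbb R^p$, independent of each other and of everything else. For $0\le s\le1$, define

$$\zeta_s=\nu+\sqrt sHg,\qquad v_s=H^T(I+sHH^T)^{-1}\zeta_s.$$

Let $\tilde L$ be obtained by stacking $L$ above $W^TL$. Then $\tilde L\xi_i$ consists of $x_i$ and its $t$ responses.

An *observer* is a pair $(\mathcal H,\Lambda)$. It sees $\mathcal H$ and $\Lambda\zeta_s$, and it estimates $v_s$. We use three observers:

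$$F=(\mathcal F_p,L),\qquad F^+=(\mathcal F_{p+3},L),\qquad G=(\mathcal G_p,\tilde L).$$

In each case $\Lambda H$ is $\mathcal H$-measurable. Let $e(s)$ be the observer's minimum mean squared error. Let $\ell(s)$ be the minimum over linear rules $B\Lambda\zeta_s$ with $B$ being $\mathcal H$-measurable.

Given $(\Sigma,X_p)$, the vectors $x_{p+j}+\sqrt sLHg_j$, $j=1,2,3$, with artificial standard Gaussian $g_j$, are independent copies of $L\zeta_s$. Lemma 9 gives $\ell_{F^+}(s)\le e_F(s)$. Since also $e_G(s)\le\ell_G(s)$,

$$\ell_F(s)-\ell_G(s)\le\{\ell_F(s)-\ell_{F^+}(s)\}+\{e_F(s)-e_G(s)\}. \tag{B1}$$

We first show that differences of linear errors are comparable at all values of $s$. We then bound the integral of the last term by mutual information.

### B.2 Comparison of linear errors

**Lemma 10** *Let $\gamma(s)$ be either $\ell_F(s)-\ell_G(s)$ or $\ell_F(s)-\ell_{F^+}(s)$. For $0\le s\le1$,*

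$$\gamma(s)\le C\gamma(0)+\epsilon_p,\qquad\gamma(0)\le C\gamma(s)+\epsilon_p.$$

*Proof* For one observer put $A=\Lambda H$ and $S=\mathbb E[\Lambda\Lambda^T\mid\mathcal H]$. The range of $A$ lies in that of $S$. Averaging $\zeta_sv_s^T$ over $\nu,g$ gives $H$, so the normal equation is $B(S+sAA^T)=A^T$. With $S^\dagger$ the pseudoinverse, set

$$\Theta=A^TS^\dagger\Lambda,\qquad J=\Theta H=A^TS^\dagger A,\qquad\Theta^s=(I+sJ)^{-1}\Theta.$$

The best linear rule is $\Theta^s\zeta_s$. The matrix $J$ is $\mathcal H$-measurable and equals $\mathbb E[\Theta\Theta^T\mid\mathcal H]$. Expanding $\mathbb E[(\Theta-H^T)(\Theta-H^T)^T\mid\mathcal H]\succeq0$ gives

$$0\preceq J\preceq\mathbb E[H^TH\mid\mathcal H].$$

Use subscript 1 for $F$ and subscript 2 for the other observer. Then $\|J_i\|\le h_i:=\mathbb E[h\mid\mathcal H_i]$. Put $D_s=\Theta_2^s-\Theta_1^s$ and $Z=J_2-J_1$. The two spaces of linear rules are nested, so

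$$\gamma(s)=\mathbb E|D_s\zeta_s|^2=\mathbb E|D_s|^2+s\,\mathbb E|D_sH|^2.$$

Direct multiplication gives

$$D_0=(I+sJ_1)D_s+sZ\Theta_2^s,\qquad Z=D_0H=(I+sJ_1)D_sH(I+sJ_2). \tag{B2}$$

Conditioning on $\mathcal H_2$,

$$\mathbb E|sZ\Theta_2^s|^2=s^2\,\mathbb E\,{\rm tr}\{ZJ_2(I+sJ_2)^{-2}Z\}\le\tfrac s4\mathbb E|Z|^2. \tag{B3}$$

The matrices $(I+sJ_i)^{-1}$ are contractions. Hence (B2) and (B3) imply $\gamma(s)\le2\gamma(0)+\frac32\mathbb E|Z|^2$. On $\{h\le9\}$ we have $|Z|^2\le9|D_0|^2$, and always $|Z|^2\le p(h_1+h_2)^2$. The first inequality follows from (A1).

Conversely,

$$\gamma(0)\le2\,\mathbb E|(I+sJ_1)D_s|^2+\tfrac s2\mathbb E|Z|^2.$$

On $\{h_1\le9\}$, the first integrand is at most $100|D_s|^2$. The complementary event is $\mathcal H_1$-measurable and $\mathbb E[|D_s|^2\mid\mathcal H_1]\le4ph_1$, so it contributes $\epsilon_p$. On $\{h_1,h_2\le9\}$, we have $|Z|^2\le10^4|D_sH|^2$. The complement again contributes $\epsilon_p$. $\square$

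### B.3 The information budget

Put $x=L\nu$, $z=L\zeta_1$, $u=W^Tx$ and $\tilde u=W^Tz$. Define

$$\mathcal I_p=I(U_p,\tilde u\,;\,x\mid X_p,z).$$

**Lemma 11** *For all $p,M\ge1$,*

$$\int_0^1\{e_F(s)-e_G(s)\}\,ds\le2\mathcal I_p,\qquad\sum_{p\ge M}\Big(\frac1p+\frac1d\Big)\mathcal I_p\le\frac{Ctd}{d+M}.$$

*Proof* **1. Reduction to a Gaussian channel.** Condition on $X_p$ and put $A=X_p^T/\sqrt{p+d}$. Write $x=x_\perp+A\alpha$, where $\alpha=A^\dagger x$. The vector $\alpha$ lies in the column space of $X_p$ and has a finite conditional second moment. Let $g'$ be the projection of $g$ onto that space, and set

$$Y_s=\alpha+\sqrt s\,g',\qquad \Upsilon=\big(U_p,\ u-U_p^T\alpha/\sqrt{p+d}\big).$$

Observer $F$ sees exactly $(x_\perp,Y_s)$. Since $W^TA=U_p^T/\sqrt{p+d}$, observer $G$ sees exactly $(x_\perp,Y_s,\Upsilon)$. The noise $g'$ is independent of $(\alpha,x_\perp,\Upsilon)$.

Gaussian conditioning gives $\mathbb E[g\mid\Sigma,W,X_p,\zeta_s]=\sqrt s\,v_s$. Thus $s(e_F-e_G)$ is the difference between the two minimum errors for estimating $g'$. As both observers see $Y_s$, the quantity $s^2(e_F-e_G)$ is the corresponding difference for $\alpha$. By the chain rule,

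$$I(\alpha;Y_s\mid x_\perp)-I(\alpha;Y_s\mid x_\perp,\Upsilon)=I(\Upsilon;Y_s\mid x_\perp),$$

and these quantities are finite for $s>0$. The I-MMSE formula and data processing now give, for $0<s_0<1$,

$$\frac12\int_{s_0}^1(e_F-e_G)\,ds=I(\Upsilon;Y_{s_0}\mid x_\perp)-I(\Upsilon;Y_1\mid x_\perp)\le I(\Upsilon;\alpha\mid x_\perp,Y_1).$$

The pair $(x_\perp,Y_1)$ is equivalent to $z$. Given $z$, the variables $\alpha$ and $\Upsilon$ are equivalent to $x$ and $(U_p,\tilde u)$ respectively. Let $s_0\downarrow0$ and average over $X_p$ to obtain the first claim.

**2. The range $p\ge d$.** Given $(X_p,z)$, the pair $(U_p,\tilde u)$ is a function of $W$. Hence

$$\mathcal I_p\le I(W;x,z\mid X_p)=I(W;x_{p+1}\mid X_p).$$

For $M\ge d$, the chain rule bounds the sum over $p\ge M$ by $I(W;\Sigma\mid X_M)$. This is at most the expected Kullback–Leibler divergence from the law of $W$ given $\Sigma$ to any law determined by $X_M$. Choose independent columns with law $N(0,M(X_M^TX_M)^{-1}/d)$. The trace term in the Gaussian divergence has mean zero, so

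$$\sum_{p\ge M}\mathcal I_p\le t\,\psi(d,M)\le2td^2/M. \tag{B4}$$

**3. The range $p<d$.** Write $\mathsf h$ for differential entropy. For $p\le d$, put

$$\Phi_p=\tfrac{tp}2\log(2\pi e)-\mathsf h(U_p\mid X_p).$$

The entries of $U_p$ have unit variance, so $\Phi_p\ge0$. Conditioning also on $\Sigma$ gives $\Phi_p\le t\psi(p,d)\le2tp^2/d$.

For $p<d$, the variables $(X_p,x,z)$ determine $g$, and $\tilde u=u+U_p^Tg/\sqrt{p+d}$. For fixed $g$, the map $(U_p,u)\mapsto(U_p,\tilde u)$ preserves volume. Therefore

$$\mathsf h(U_p,\tilde u\mid X_p,x,z)=\mathsf h(U_{p+1}\mid X_{p+1}).$$

Also $\mathsf h(U_p,\tilde u\mid X_p,z)\le\mathsf h(U_p\mid X_p)+\mathsf h(\tilde u)$, and each coordinate of $\tilde u$ has variance $1+p/(p+d)$. It follows that

$$\mathcal I_p\le\Phi_{p+1}-\Phi_p+\frac{tp}{2d}.$$

For $d\ge2$, summation by parts gives

$$\sum_{p<d}\frac{\mathcal I_p}p\le\frac{\Phi_d}{d-1}+\sum_{p=2}^{d-1}\frac{\Phi_p}{p(p-1)}+\frac t2\le9t.$$

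Together with (B4) and $\mathcal I_p\ge0$, this proves the second claim. $\square$

### B.4 Completion of Theorem 6

Define

$$r_p=\frac1d\inf_B\mathbb E(\xi_1^T\nu-BL\nu)^2,\qquad\tilde r_p=\frac1d\inf_{\tilde B}\mathbb E(\xi_1^T\nu-\tilde B\tilde L\nu)^2,$$

over row vectors measurable with respect to $\mathcal F_p$ and $\mathcal G_p$ respectively. The sequence $r_p$ is nonincreasing and at most one. For $M>9d$, take $B=(M-1)x_1^T(\sum_{i=2}^Mx_ix_i^T)^{-1}$ and apply (A3). Thus, for every $M\ge1$,

$$r_M\le Cd/(d+M). \tag{B5}$$

At $s=0$, the coordinates of the target are $\xi_i^T\nu/\sqrt{p+d}$. By exchangeability,

$$\big(\ell_F(0),\ell_{F^+}(0),\ell_G(0)\big)=\frac{pd}{p+d}\,(r_p,r_{p+3},\tilde r_p).$$

Integrate (B1) over $s$, and apply Lemma 10 to its two linear differences and Lemma 11 to its last term. This yields

$$r_p-\tilde r_p\le C(r_p-r_{p+3})+C\Big(\frac1p+\frac1d\Big)\mathcal I_p+\epsilon_p.$$

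Since $\sum_{p\ge M}(r_p-r_{p+3})\le3r_M$, we obtain

$$\sum_{p\ge M}(r_p-\tilde r_p)\le\frac{Ctd}{d+M}. \tag{B6}$$

Now consider estimating $\xi_1^T\xi_{p+1}$. The minimum error given $\mathcal F_{p+1}$ is at most $d\,r_p$. The minimum error given $\mathcal G_{p+1}$ is at least $d\,\tilde r_{p+3}$. Indeed, apply Lemma 9 with $\theta=(\Sigma,W,X_p)$, $\omega=(X_p,U_p)$ and $z=\tilde L\nu$, using the next three inputs and their responses as copies. By orthogonality and exchangeability,

$$d\,\mathbb E(\Delta_{p+1})_{12}^2\le r_p-\tilde r_{p+3}=(r_p-r_{p+3})+(r_{p+3}-\tilde r_{p+3}).$$

Equations (B5) and (B6) give

$$\sum_{p>M}\mathbb E(\Delta_p)_{12}^2\le\frac{Ct}{d+M}. \tag{B7}$$

It remains to include the diagonal. Multiplying $(X_p,U_p)$ on the left by a fixed orthogonal matrix preserves the joint law with $\Sigma$ and both $\sigma$-fields. The law of $\Delta=\Delta_p$ is therefore invariant under orthogonal conjugation. A rotation through $\pi/4$ gives $\mathbb E(\Delta_{11}-\Delta_{22})^2=4\mathbb E\Delta_{12}^2$, whence

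$$\mathbb E|\Delta|^2=(p-1)(p+2)\,\mathbb E\Delta_{12}^2+\frac1p\mathbb E({\rm tr}\,\Delta)^2.$$

The last term is at most ${\rm Var}({\rm tr}\,K)/p=2/d$. When $p\ge2d$, it is also at most $\frac12\mathbb E|\Delta|^2$, because $\Delta$ is supported on the column space of $X_p$ and has rank at most $d$. Consequently

$$\frac{\mathbb E|\Delta_p|^2}{p^2}\le C\,\mathbb E(\Delta_p)_{12}^2+\frac{2}{dp^2}\mathbf 1_{p<2d}.$$

Sum over $p>M$ and use (B7). $\square$

## Appendix C Proof of the risk transfer

**1. Exchangeable queries.** We distinguish two cases.

- If $m\ge n$, keep all $p'=p$ inputs and put $\mathcal J=\{n+1,\ldots,p\}$. Any $j\in\mathcal J$ can serve as the query, with labelled set $\{1,\ldots,n\}$.
- If $m<n$, put $p'=n+1$ and $\mathcal J=\{1,\ldots,n+1\}$. Any $j\in\mathcal J$ can serve as the query, with labelled set $\mathcal J\setminus\{j\}$.

In both cases $p'\ge|\mathcal J|\ge p/2$. Restrict $K$ and $\Delta=\Delta_p$ to the first $p'$ indices, while keeping the full $\sigma$-fields $\mathcal F=\mathcal F_p$ and $\mathcal G=\mathcal G_p$. Put $K_{\mathcal H}=\mathbb E[K\mid\mathcal H]$ and $Q_{\mathcal H}=K_{\mathcal H}+\sigma^2I$. Let $P$ project onto the range of $K$. This projector is $\mathcal F$-measurable, and $\Delta=P\Delta P$.

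Let $b_j$ be the $\mathcal F$-optimal vector in (1) for query $j$. The normal equation says that $Q_{\mathcal F}b_j$ vanishes on the labelled set. Hence, for every $j\in\mathcal J$,

$$\rho(\mathcal F)-\rho(\mathcal G)=\mathbb E\Gamma_j,\qquad\Gamma_j=\sup_a\{2a^T\Delta b_j-a^TQ_{\mathcal G}a\}, \tag{C1}$$

where $a$ is supported on the labelled set.

**2. Conditioning of the kernels.** Put $\tau=(p+d)/d$. Let $\lambda$ be the largest number such that $a^T(K+\sigma^2I)a\ge\lambda|Pa|^2$ for all $a$ supported on the first $n+1$ indices. Then $\lambda-\sigma^2$ is at least the smallest positive eigenvalue of $K$. It is also at least the smallest eigenvalue of the leading $(n+1)\times(n+1)$ block. For some $c_0=c_0(\delta)>0$,

$$\Pr\{\lambda<2c_0(\tau+\sigma^2)\}\le\epsilon_p. \tag{C2}$$

To see this when $p'\ge4d$, use the first eigenvalue bound and the singular-value inequality. When $p'<4d$, we have $\tau\le9$. Then (C2) is immediate if $\sigma\ge\delta$. If $n\le(1-\delta)d$, it follows from the second eigenvalue bound, with bounded values of $d$ absorbed into the constant.

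Call $\mathcal H\in\{\mathcal F,\mathcal G\}$ *regular* on the event

$$\mathbb E[\lambda\mid\mathcal H]\ge c_0(\tau+\sigma^2),\qquad\|K_{\mathcal H}\|\le9\tau.$$

By (C2), Markov's inequality and (A1), regularity fails with probability at most $\epsilon_p$.

Let $B$ have columns $b_j$, $j\in\mathcal J$. When $\mathcal F$ is regular,

$$\|PB\|\le C. \tag{C3}$$

In the first case, put $E=(e_1,\ldots,e_n)$ and $Q=E^TQ_{\mathcal F}E$. Then $b_j=(I-EQ^{-1}E^TK_{\mathcal F})e_j$. The claim follows from $\|PEQ^{-1/2}\|^2\le C/\tau$ and $\|Q^{-1/2}E^TK_{\mathcal F}\|^2\le9\tau$.

In the second case, $b_j=Q_{\mathcal F}^{-1}e_j/(Q_{\mathcal F}^{-1})_{jj}$. Here $1/(Q_{\mathcal F}^{-1})_{jj}\le9\tau+\sigma^2$. Since $P$ commutes with $Q_{\mathcal F}$, we also have $\|PQ_{\mathcal F}^{-1}\|\le C/(\tau+\sigma^2)$. This proves (C3).

**3. Irregular events.** Always $\Gamma_j\le b_j^TQ_{\mathcal G}b_j-\sigma^2$. Comparison with the zero predictor gives $\mathbb E[\Gamma_j\mid\mathcal F]\le(K_{\mathcal F})_{jj}$. The event that $\mathcal F$ is irregular therefore contributes at most $\epsilon_p$ to (C1).

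When $\mathcal F$ is regular, (C3) gives $\Gamma_j\le9\tau+b_j^T\Delta b_j\le9\tau+C\|K_{\mathcal G}\|$. So the event that only $\mathcal G$ is irregular also contributes at most $\epsilon_p$.

**4. The regular event.** In the first case, let $\Pi$ project onto the range of $PE$. In the second, put $\Pi=P$. If both $\sigma$-fields are regular, (C1) gives $\Gamma_j\le C|\Pi\Delta b_j|^2/\tau$. Averaging over $j$ and using (C3),

$$\rho(\mathcal F)-\rho(\mathcal G)\le\frac{C}{\tau p}\mathbb E|\Pi\Delta|^2+\epsilon_p. \tag{C4}$$

In the first case, the joint law of $(P,\Delta)$ is invariant under orthogonal conjugation. We may therefore replace $E$ by an independent Haar frame. The range of $PE$ is then a uniform subspace of dimension $\min(n,d)$ within the range of $P$. Thus

$$\mathbb E|\Pi\Delta|^2=\frac{\min(n,d)}{\min(p,d)}\mathbb E|\Delta_p|^2.$$

In the second case $p\le2n$, so the left side is at most twice the right side. Substitute in (C4) and use $\tau\min(p,d)\ge p$. $\square$

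## Appendix D Arbitrary priors and the simultaneous comparison

**1. Finitely supported priors.** Take $t=T+3$. Apply Lemma 9 with $\theta=(\Sigma,X_p,w_1,\ldots,w_T)$, $z=y$ and $A_\theta z=g_\Sigma$. Let $\omega$ be the part of $O$ other than $y$. The copies are the first $n$ responses of tasks $T+1,T+2,T+3$, with artificial noise added. The orthogonality in Proposition 1 then gives $\rho(\mathcal G_p)\le R_m^*$.

Since $R_m^{\rm lin}=\rho(\mathcal F_p)$, Proposition 7 and Theorem 6 yield

$$\sum_{m\ge M}N_m\le C\min(n,d)\frac{T+3}{d+n+M}+\sum_{p>n+M}\epsilon_p\le C_1B_M. \tag{D1}$$

**2. Removing the prior.** Let $\mathcal M$ be a finite set of integers at least $M$. For each $m\in\mathcal M$, let $f_m$ be a predictor using $m$ references. We claim that there are label-linear $f'_m$ with

$$\sum_{m\in\mathcal M}R_\Sigma(f'_m)\le\sum_{m\in\mathcal M}R_\Sigma(f_m)+2C_1B_M\qquad\text{for all }\Sigma\succ0. \tag{D2}$$

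Only covariances at which the right side is finite impose a constraint. Fix finitely many of them, $\Sigma_1,\ldots,\Sigma_k$. Consider the vectors in $\mathbb R^k$ that dominate, coordinate by coordinate,

$$\Big(\sum_{m\in\mathcal M}\{R_{\Sigma_i}(\beta_m^Ty)-R_{\Sigma_i}(f_m)\}\Big)_{i\le k}$$

for some bounded coefficient functions $\beta_m$. They form a nonempty convex set.

Suppose this set missed the open orthant in which every coordinate is below $2C_1B_M$. Separation would give a prior on $\Sigma_1,\ldots,\Sigma_k$ under which every bounded choice has total excess at least $2C_1B_M$. Truncating the optimal label-linear coefficients for that prior contradicts (D1). Any finite collection of the constraints can therefore be met.

Fix one constrained covariance $\Sigma_0$. Work in the Hilbert space of tuples $(\beta_m)$ with squared norm $\sum_m\mathbb E_{\Sigma_0}(\beta_m^Ty)^2$. The weight $K_n+\sigma^2I$ is positive definite almost surely, so norm convergence implies almost-everywhere convergence along a subsequence. The input laws for different $\Sigma$ are mutually absolutely continuous. Fatou's lemma then shows that each constraint set is closed.

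Each constraint set is also convex, hence weakly closed. The set for $\Sigma_0$ is bounded, hence weakly compact. The finite intersection property proves (D2).

**3. Conclusions.** For Theorem 3, take $f_m$ to be the Bayes predictor for $\pi$. Integrate (D2) against $\pi$ and let $\mathcal M$ increase to $\{M,M+1,\ldots\}$.

For Theorem 5, take $\mathcal M=\{m,\ldots,m+k\}$ and let every $f_j$ equal $f$, ignoring the additional references. The average of the $f'_j$ is label-linear, and convexity of $R_\Sigma$ gives the bound. $\square$

## Appendix E Proof of the lower bounds

Take $\sigma=0$, $n=\lfloor d/2\rfloor$ and $m\le d$, and write $X=X_p$. Limits are as $d\to\infty$, uniformly in $m$.

### E.1 The conjugate model

Let $\pi_0$ be the prior $\Sigma^{-1}\sim{\rm Wishart}_d(2d,I)$, and put $\kappa=2d+p\in[5d/2,4d]$. The posterior of $\Sigma^{-1}$ is Wishart with $\kappa$ degrees of freedom and scale $(I+X^TX)^{-1}$. Restrict $K$ and $\bar K$ to the first $n+1$ indices. Then $K\mid X\sim{\rm Wishart}_{n+1}(\kappa,\bar K/\kappa)$. Define

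$$\bar\beta=\bar K_n^{-1}\bar K_{n*},\qquad\Omega=\bar K_n^{-1/2}K_n\bar K_n^{-1/2},\qquad v=\bar K_n^{-1/2}(K_{n*}-K_n\bar\beta).$$

Let $\bar r$ be the Schur complement of $\bar K_n$ in $\bar K$. By the Wishart partition theorem (Muirhead 1982, Theorem 3.2.10), given $X$,

$$\Omega\sim{\rm Wishart}_n(\kappa,I/\kappa),\qquad v\mid\Omega\sim N(0,\bar r\,\Omega/\kappa),\qquad V:=v^T\Omega^{-1}v\sim\bar r\chi_n^2/\kappa.$$

For a rule $\hat\beta^Ty$ whose coefficients do not use $y$, put $a=\bar K_n^{1/2}(\hat\beta-\bar\beta)$. Its excess loss over $g_\Sigma$, averaged over $y$, is

$$a^T\Omega a-2a^Tv+V. \tag{E1}$$

The Schur complement in $K$ has law $\chi^2_{d-n}/d$. By concavity, $\bar r$ is at least its conditional mean. Also $\bar r\le\bar K_{n+1,n+1}$. Hence $\bar r$ has bounded moments and lies in $[1/3,2]$ with probability tending to one. It follows that $V$, $|v|$ and $\|\Omega\|$ have bounded moments, and that

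$$\Pr\{\Omega\succeq I/5,\ |v|\le1,\ V\ge1/30\}\to1. \tag{E2}$$

### E.2 Proof of Theorem 8(b)

Let $y^{(j)}$ and $y_*^{(j)}$ be the responses of task $j$ at the labelled inputs and at the query. Given $(\Sigma,X)$, the vectors

$$s_j=\bar K_n^{-1/2}y^{(j)}\big(y_*^{(j)}-\bar\beta^Ty^{(j)}\big)$$

are independent with mean $v$. The scalar factor has a conditional variance whose law given $X$ is $\bar r\chi^2_\kappa/\kappa$. Gaussian fourth moments therefore give $\mathbb Es_j^T\Omega s_j\le Cd$. Also $\mathbb E|v|^2\ge c$ and $\mathbb Ev^T\Omega v\le C$.

The best label-linear rule has $a=0$. Take instead $a=(\vartheta/d)\sum_{j\le T}s_j$. By (E1),

$$N_m\ge\frac{2\vartheta T}{d}\mathbb E|v|^2-\frac{C\vartheta^2}{d^2}(T^2+Td)\ge\frac{c'T}d$$

for a sufficiently small absolute constant $\vartheta>0$. $\square$

### E.3 Proof of Theorem 8(a)

**1. Information densities.** Write $\varrho$ for densities in the conjugate model, and put

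$$\iota=\log\frac{\varrho(X\mid\Sigma)}{\varrho(X)},\qquad\iota'=\log\frac{\varrho(y\mid X,\Sigma)}{\varrho(y\mid X)}.$$

Up to an additive constant,

$$\iota=\tfrac\kappa2\log\det(\Sigma^{-1}+\Xi_p^T\Xi_p)-d\log\det\Sigma^{-1}-\tfrac12|\Xi_p|^2.$$

Both matrices are Wishart with at least $2d$ degrees of freedom, so ${\rm Var}(\iota)\le Cd^2$. Chebyshev's inequality and the pigeonhole principle provide a number $\mathsf R$ with

$$\Pr\{\mathsf R-d/200\le\iota<\mathsf R\}\ge c_1>0. \tag{E3}$$

Since $\Pr(\iota<\mathsf R)\le e^{\mathsf R}$, we have $\mathsf R\ge\log c_1$.

Given $X$, the vector $\tilde y=\bar K_n^{-1/2}y$ is a standard Gaussian vector times an independent factor $(\chi_\kappa^2/\kappa)^{1/2}$. Maximizing over that scale bounds its density by $(2\pi e|\tilde y|^2/n)^{-n/2}$. Therefore

$$\iota'\ge-\tfrac12\log\det\Omega+\tfrac12(n-\tilde y^T\Omega^{-1}\tilde y)+\tfrac n2\log(|\tilde y|^2/n).$$

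The last two terms are $o_P(d)$. By (A2), the first has mean at least $(1-o(1))d/64$, and its variance is bounded. Thus

$$\Pr(\iota'\ge d/100)\to1. \tag{E4}$$

**2. The prior.** Put $\mathsf J=\lceil e^{\mathsf R+\sqrt d}\rceil$. Draw $\Sigma_1,\ldots,\Sigma_{\mathsf J}$ independently from $\pi_0$, and use the uniform prior on this list. After averaging over lists, $(\Sigma,X,y)$ has its law under $\pi_0$. All quantities above keep their definitions under $\pi_0$, and a subscript $j$ means evaluation at $\Sigma_j$.

**3. A predictor with feedback.** Say that entry $j$ passes if $\iota_j+\iota_j'>\log\mathsf J+\sqrt d$. If exactly one entry passes, use its oracle prediction. Otherwise use $\bar\beta^Ty$. Clip the result to $[-d,d]$.

For a false entry, $\mathbb Ee^{\iota_j+\iota'_j}=1$. Hence some false entry passes with probability at most $e^{-\sqrt d}$. This event and the clipping add $o(1)$ to the excess risk, because $g_\Sigma$ has a bounded fourth moment.

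For large $d$, the true entry passes whenever $\iota\ge\mathsf R-d/200$ and $\iota'\ge d/100$. Given $(\Sigma,X)$, the error $\bar\beta^Ty-g_\Sigma$ is $N(0,V)$. By (E4), averaged over lists,

$$R_m^*-R(g_\Sigma)\le\mathbb E[V;\ \iota<\mathsf R-d/200]+o(1). \tag{E5}$$

**4. Every predictor without feedback.** In (E1), let $a$ be any function of $X$ and the list. Put $a'=a\mathbf 1_{|a|\le10}$. On the event in (E2), we have $a^T\Omega a-2a^Tv\ge0$ whenever $|a|>10$. So on that event the loss (E1) is at least $V-2a'^Tv$. The loss is always nonnegative, and therefore its mean is at least

$$\mathbb E[V;\ \iota<\mathsf R]-2\,\mathbb E[a'^Tv;\ \iota<\mathsf R]-o(1).$$

Let $\mathbb E_0$ denote expectation when $X\sim\varrho$ is independent of the list. Changing measure and averaging over the true index gives

$$\mathbb E[a'^Tv;\ \iota<\mathsf R]=\mathbb E_0\Big[a'^T\frac1{\mathsf J}\sum_je^{\iota_j}v_j\mathbf 1_{\iota_j<\mathsf R}\Big].$$

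Given $X$, the summands are independent and identically distributed. Their mean is $\mathbb E[v\mathbf 1_{\iota<\mathsf R}\mid X]$. Its squared norm is at most $\bar r/\kappa$, because $\mathbb E[vv^T\mid X]=(\bar r/\kappa)I$. Their second moment is at most $e^{\mathsf R}\bar r$. The displayed expression is thus bounded in absolute value by $C(1/\kappa+e^{-\sqrt d})^{1/2}=o(1)$. Averaged over lists,

$$R_m^{\rm lin}-R(g_\Sigma)\ge\mathbb E[V;\ \iota<\mathsf R]-o(1). \tag{E6}$$

Subtract (E5) from (E6), and use (E2) and (E3). The average of $N_m$ over lists is at least $c_1/30-o(1)$, so some list has $N_m\ge c$. The last assertion of Theorem 8 follows from (a), (b) and Theorem 3. $\square$

## References

- K. Ahn, X. Cheng, H. Daneshmand and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *Advances in Neural Information Processing Systems* 36, 2023.
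- E. Akyol, K. B. Viswanatha and K. Rose. On conditions for linearity of optimal estimation. *IEEE Transactions on Information Theory* 58(6):3497–3508, 2012.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pp. 317–366, 2001.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68(11):7423–7426, 2022.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176:737–755, 2020.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51(4):1261–1282, 2005.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39(3):752–772, 1993.
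- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6:695–709, 2005.
- A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics* 46(4):1603–1629, 2018.
- J. Li and W. Li. The statistical price of unknown geometry in in-context regression. Research Square preprint, 2026. https://doi.org/10.21203/rs.3.rs-11317710/v1.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19(4):385–403, 2008.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
- E. Oravkin and P. Rebeschini. On optimal interpolation in linear regression. *Advances in Neural Information Processing Systems* 34, 2021. arXiv:2110.11258.
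- G. Pleiss and J. P. Cunningham. The limitations of large width in neural networks: A deep Gaussian process perspective. *Advances in Neural Information Processing Systems* 34, 2021. arXiv:2106.06529.
- C. E. Shannon. Certain results in coding theory for noisy channels. *Information and Control* 1(1):6–25, 1957.
- D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* 15(2):97–109, 1988.
- A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory* 68(12):7935–7955, 2022.
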